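# Training a Single Sigmoidal Neuron Is Easy for Log-Concave Inputs and Balanced Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the quadratic training error of one logistic neuron is NP-hard, even approximately (Šíma, 2002). We prove that it becomes tractable, with high probability, when the $p$ inputs are drawn from an arbitrary unknown log-concave density on $\mathbb R^n$. The desired outputs may be any numbers in $[0,1]$, chosen after the inputs have been seen, provided that their mean lies in $[\mu,1-\mu]$ for a fixed $\mu>0$. For $p\ge\mathrm{poly}(n/\varepsilon)$, polynomially many real-number operations suffice to find a neuron whose average error is within $\varepsilon$ of the infimum over all weights and biases. If some global minimizer has root-mean-square excitation at most $W$ and $p\ge\mathrm{poly}(nW)$, then the global minimum is found to precision $\varepsilon$ in time polynomial in $p$ and $\log(1/\varepsilon)$. The degrees of the polynomials depend on $\mu$, and we show that statistical query learners cannot avoid such a dependence.

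## 1 The Complexity of Training on Random Inputs

The theory of neural network loading arose from the wish to understand why training is slow. Judd (1990) proved hardness for artificial architectures, and Blum and Rivest (1992) for three threshold units. Hush (1999) reached a single sigmoidal unit under the $L_1$ error. Šíma (2002) did so for the quadratic error of back-propagation: for outputs in $[0,1]$, it is NP-hard to bring the total error within 1, or the average error within $5/(12n)$, of its infimum.

The architecture cannot be simplified further, but the data are still artificial, since the inputs in Šíma's reduction encode the edges of a graph. It is natural to ask whether one neuron remains hard to train when its inputs are, say, Gaussian, and only the desired outputs are arbitrary.

When the conditional mean of the outputs is itself a neuron with bounded weights, efficient algorithms are known (Kakade, Kalai, Kanade, & Shamir, 2011). For arbitrary outputs, research has concentrated on approximation within a constant *factor*. Diakonikolas, Kontonis, Tzamos, and Zarifis (2022) reached error $C\cdot\mathrm{OPT}+\varepsilon$ for zero-bias sigmoids on isotropic log-concave inputs. Zarifis, Wang, Diakonikolas, and Diakonikolas (2025) did so for all monotone Lipschitz activations on Gaussian inputs. For rectified and threshold units on Gaussian inputs, the factor has been reduced to any constant above 1 (*A proper SQ PTAS*, 2027).

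The factor 1 has been regarded as out of reach (see, e.g., Wang, Zarifis, Diakonikolas, & Diakonikolas, 2023). The reason is a series of superpolynomial statistical query lower bounds for threshold, rectified, and sigmoid units on Gaussian inputs (Goel, Gollakota, & Klivans, 2020; Diakonikolas, Kane, Pittas, & Zarifis, 2021). Polynomial regression does attain $\mathrm{OPT}+\varepsilon$. However, even for Gaussian inputs and unit-norm weights it uses degree of order $\log^2(1/\varepsilon)$, and it does not return a neuron.

The lower bounds for sigmoids do not confine the desired outputs to the range of the activation function, as Šíma's formulation does. In the present paper we show that, in his formulation, **$\mathrm{OPT}+\varepsilon$ is attainable in time polynomial in $n$ and $1/\varepsilon$**, for every log-concave input density and all outputs whose mean is bounded away from 0 and 1. The result is a single neuron, and no bound on the weights is assumed. When a minimizer of polynomial size exists and the training set is correspondingly large, we also locate the global minimum to exponential precision.

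The proof combines two facts. First, adding independent noise to the excitation of a sigmoid always leaves the error above the optimum by a definite amount, because a change of slope and bias does better than the noise. Second, outside a subspace of constant dimension, a log-concave input behaves like independent noise. Hence the distance to an optimum can be halved by trying a constant number of candidates.

Several ingredients have precedents.

- Localization near a hyperplane was used by Awasthi, Balcan, and Long (2017), and combined with polynomials of constant degree by Daniely (2015).
- Restricting a search to the influential directions of moment tensors was used for Gaussian halfspaces by Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2021); see also Tikhonov and Vasilyan (2026).
- Variance bounds for Appell-type polynomials by an iterated Poincaré inequality appear in Li and Liu (2022).
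- Lemma 2 is in the spirit of Blanc, Lange, Malik, and Tan (2022).

## 2 Training a Sigmoidal Neuron

A neuron with $n\ge2$ inputs computes $\sigma(u(x))$, where $u(x)=b+w\cdot x$ is its *excitation*. We write $|w|$ for the Euclidean norm and put $\|u\|^2=b^2+|w|^2$. For a desired output $d\in[0,1]$ let

$$\ell(\xi)=\sigma(\xi)^2-2d\sigma(\xi)+d=(\sigma(\xi)-d)^2+d(1-d).$$

A distribution is *log-concave* if its density has a concave logarithm. On the real line we also admit point masses. The activation function is required to satisfy three axioms:

1. $\sigma'>0$, $\sigma(-\xi)=1-\sigma(\xi)$, and $\lim_{\xi\to-\infty}\sigma(\xi)=0$.
2. $\sigma$ extends holomorphically to the strip $|\mathrm{Im}\,\xi|\le1$, where $|\sigma'(\xi)|\le Ce^{-|\mathrm{Re}\,\xi|}$.
3. There are $c_0>0$ and finitely many affine functions $g$ such that, for each log-concave real variable $U$, one of them satisfies
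$$\mathbb E\left[\tfrac12\ell''(U)-g(U)\ell'(U)\right]\ge c_0\,\mathbb E\,\sigma'(U)^2 \tag{1}$$
for every $[0,1]$-valued variable $d$ jointly distributed with $U$.

By Cauchy's estimates, $|\ell^{(j)}(\xi)|\le Ce^{-|\xi|}$ for real $\xi$ and $j=1,2,3$. The integrand in (1) equals $\sigma'^2+(\sigma-d)(\sigma''-2g\sigma')$. Thus the Gaussian distribution function satisfies the axioms with $g(\xi)=-\xi/2$. The main example, which covers $\tanh$ after rescaling, needs an argument.

**Lemma 1** *The logistic sigmoid $\sigma(\xi)=1/(1+e^{-\xi})$ satisfies the axioms.*

**Proof:** Axioms 1 and 2 follow from $\sigma'(\xi)=1/(4\cosh^2(\xi/2))$. For axiom 3, put $y=\sigma(\xi)$ and $g=\frac12-l$, where $l$ is one of $0$, $1$, and $\frac12+\frac\xi6$. The integrand becomes $\sigma'^2+2(d-y)\sigma'(y-l)$. Checking $d=0$ and $d=1$ shows that it is at least $\sigma'^2(1-\Gamma_l)$, where

$$\Gamma_l=\max\left\{\frac{2(y-l)}{1-y},\ \frac{2(l-y)}{y}\right\}.$$

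Let $\pi$ be the law of $U$ reweighted by $\sigma'^2$ and normalized. It suffices to find $l$ with $\mathbb E_\pi\Gamma_l\le1-c_0$.

We have $\Gamma_0=2e^\xi$ and $\Gamma_1=2e^{-\xi}$. For the third choice, with $t=|\xi|$,

$$\Gamma=\max\left\{\tfrac t3-1+(1+\tfrac t3)e^{-t},\ \ (1-\tfrac t3)(1+e^t)-2\right\}.$$

The first entry is below $0.2$ on $[0,3]$. The second increases on $[0,\frac32]$, is at most $e^2/3+\frac12-2<0.97$ for $t\ge\frac32$, and is negative for $t\ge3$. Hence

$$\Gamma\le0.97\quad(t\le3),\qquad \Gamma\le t/3-0.9\quad(t\ge3). \tag{2}$$

For a point mass, one of the three choices now works. Otherwise let $f$ be the density of $U$, and call it *steep* if $f(\xi)e^{4\xi/3}$ is nonincreasing on $[-3,\infty)$.

Suppose $f$ is steep. The conditional $\pi$-mean of $2e^\xi$ on $[-3,\infty)$ is then at most its mean under the density proportional to $\sigma'^2e^{-4\xi/3}$ on that interval. The latter is an absolute constant below 1, because

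$$\begin{aligned}\int_{-3}^\infty(1-2e^\xi)\sigma'^2e^{-4\xi/3}\,d\xi&=\int_{\sigma(-3)}^1(1-3y)y^{-1/3}(1-y)^{4/3}\,dy\\&\ge\tfrac13\mathrm B(\tfrac23,\tfrac73)-\tfrac32\,20^{-2/3}>0.268-0.204>0.\end{aligned}$$

Since $2e^\xi<0.1$ for $\xi<-3$, the choice $l=0$ works. If the reflection of $f$ is steep, then $l=1$ works.

Suppose neither is steep. The log-concave function $f(\xi)e^{4\xi/3}$ is then nondecreasing on $(-\infty,-3]$. On this interval $(\log\sigma'^2)'\ge2\tanh\frac32>\frac43+\frac25$. So the density of $\pi$ decays there at exponential rate at least $\frac25$, and the conditional mean of $t$ is at most $3+\frac52$. The same holds on $[3,\infty)$. As $\frac{11}6-0.9<0.97$, inequality (2) gives $\mathbb E_\pi\Gamma\le0.97$. □

A *training set* $T$ consists of patterns $(x_k,d_k)\in\mathbb R^n\times[0,1]$, $k=1,\dots,p$. Its *quadratic error* is

$$E_T(u)=\sum_{k=1}^p\big(\sigma(u(x_k))-d_k\big)^2 .$$

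We call the outputs *$\mu$-balanced* if $\mu\le\frac1p\sum_kd_k\le1-\mu$. For binary outputs, this says that each class contains at least a fraction $\mu$ of the patterns.

Time is measured in operations on real numbers. Evaluating the exponential, $\sigma$ and its derivatives, and diagonalizing a symmetric matrix, are treated as subroutines of polynomial cost. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\mu$ and may change between occurrences.

Log-concavity is preserved by affine maps and independent sums. We also use the following known facts.

- **(L1)** A real log-concave $U$ with standard deviation $S>0$, density $f$, and distribution function $F$ satisfies $\min(F,1-F)/(\sqrt3S)\le f\le1/S$. Moreover, $\Pr(|U-\mathbb EU|>tS)\le e^{1-t}$ and $\Pr(U\ge\mathbb EU)\ge1/e$ (Bobkov, 1999; Lovász & Vempala, 2007).
- **(L2)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|t|}$, with absolute constants (Lovász & Vempala, 2007; stated in this form by Diakonikolas et al., 2022).
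- **(L3)** A log-concave $x\in\mathbb R^s$ satisfies $\mathrm{Var}\,P(x)\le C\log(s+1)\,\|\mathrm{Cov}\,x\|_{\rm op}\,\mathbb E|\nabla P(x)|^2$ for every polynomial $P$, with an absolute constant (Klartag, 2023).

## 3 Minimizing the Training Error Is Easy

**Theorem 1** *Fix $\mu\in(0,\frac12]$ and an activation function satisfying axioms 1–3, for example the logistic sigmoid. There are a constant $C$ and deterministic algorithms with the following property. Let $x_1,\dots,x_p$ be drawn independently from an unknown log-concave density on $\mathbb R^n$. With probability at least $1-p^{-1/5}$, the following statements hold simultaneously for all $\mu$-balanced outputs $d_1,\dots,d_p\in[0,1]$, all $\varepsilon\in(0,\frac12)$, and all $W\ge1$.*

*(a) If $p\ge(n/\varepsilon)^C$, then an excitation $u$ with*
$$E_T(u)/p\le\inf E_T/p+\varepsilon$$
*is found in time polynomial in $p$.*

*(b) If $p\ge(nW)^C$ and $E_T$ has a global minimizer $u^*$ with $\frac1p\sum_ku^*(x_k)^2\le W^2$, then an excitation $u$ with*
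$$E_T(u)\le\min E_T+\varepsilon$$
*is found in time polynomial in $p$ and $\log(1/\varepsilon)$.*

The two accuracies that Šíma proved NP-hard for general inputs correspond to $\varepsilon=5/(12n)$ in (a) and to a constant $\varepsilon$ in (b). The proof occupies Sections 3.1–3.6.

### 3.1 Replacing the Training Set by a Distribution

Let $x$ have the input density. We first show that outputs chosen after the inputs are no more powerful than outputs drawn together with them.

**Lemma 2** *Fix $K\ge2$ and let $\tau=C_Kn^{K+1}p^{-1/5}$. With probability at least $1-\frac12p^{-1/5}$, for every choice of $d_1,\dots,d_p\in[0,1]$ there is a variable $d\in\{0,1\}$, jointly distributed with $x$, such that*

$$\Big|\frac1p\sum_kd_k^{\,i}P(x_k)f(u(x_k))-\mathbb E\,d^{\,i}P(x)f(u(x))\Big|\le\tau\,(\mathbb EP^2)^{1/2}\Big(\sup|f|+\int|f'|\Big) \tag{3}$$

*for $i\in\{0,1\}$, all polynomials $P$ of degree at most $K$, all affine $u$, and all absolutely continuous $f$.*

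**Proof:** Let $\mathcal G$ be the convex hull of the functions $P\cdot\mathbf 1_{\{u\ge0\}}$ with $\deg P\le K$ and $\mathbb EP^2\le1$. Expand $P$ in an orthonormal basis, which has at most $(n+1)^K$ elements. Halfspaces cut out at most $(p+1)^{n+1}$ subsets of the sample. The maximal inequality for Rademacher sums therefore bounds the expected Rademacher average of $\mathcal G$ by

$$C(n+1)^K\sqrt{n\log(p+1)/p}\le C'_Kn^{K+1}p^{-2/5}.$$

Apply contraction and symmetrization (Ledoux & Talagrand, 1991), followed by Markov's inequality. With the stated probability, the positive parts satisfy

$$\Big|\frac1p\sum_kG_+(x_k)-\mathbb EG_+\Big|\le\tau/2\qquad\text{for all }G\in\mathcal G .$$

Since $\mathcal G=-\mathcal G$, the sample mean of each $G$ is within $\tau$ of $\mathbb EG$. Furthermore,

$$\frac1p\sum_kd_kG(x_k)\le\mathbb EG_++\tau=\max_{0\le\bar d\le1}\mathbb E[\bar d(x)G(x)]+\tau .$$

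The functions $\bar d$ form a weakly compact convex subset of $L^2$. By the minimax theorem, one $\bar d$ serves all $G\in\mathcal G$. Let $\Pr(d=1\mid x)=\bar d(x)$. Then (3) follows from $f(u)=f(-\infty)+\int\mathbf 1_{\{u\ge t\}}f'(t)\,dt$. □

The constant $K$ will be determined in Section 3.4. From now on we fix inputs for which Lemma 2 holds, balanced outputs, and the corresponding variable $d$. The lower bounds on $p$ make $\tau$ small. After halving $\mu$, we may assume $\mathbb Ed\in[\mu,1-\mu]$.

Inside expectations we write $u$ for $u(x)$. Put

$$L(u)=\mathbb E\,\ell(u),\qquad L^*=\inf_uL(u).$$

By (3), $E_T/p$ and $L$ differ by a constant plus an error of at most $C\tau$, uniformly in $u$.

The algorithms first transform the inputs affinely to sample mean zero and sample covariance $I$. We work in these coordinates, so $\frac1p\sum_ku(x_k)^2=\|u\|^2$. By (L1), $\mathbb Eu^4\le C(\mathbb Eu^2)^2$. Hence (3) shows that the transformation exists and that

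$$\tfrac12\|u\|^2\le\mathbb Eu^2\le2\|u\|^2,\qquad\tfrac12|w|^2\le\mathrm{Var}\,u\le2|w|^2 .$$

Thus (L2), with other constants, applies to any two orthonormal coordinates of $x$. Choose the first coordinate along $w$, and the second so that a given affine $h$ depends only on these two. Integration gives an absolute constant $\lambda\in(0,1)$ such that

$$\mathbb E\,e^{-|u|/\beta+10\lambda|h|}\le C\min(1,\beta/|w|)\qquad(\beta>0,\ \|h\|\le1). \tag{4}$$

### 3.2 Independent Noise Increases the Error

We first show that a good neuron is not saturated almost everywhere. This is where balance is used.

**Lemma 3** *There is a constant $R$ with the following property. Let $U$ be log-concave with standard deviation $S$, and suppose $\mathbb E\ell(U)\le L^*+\mu^2/2$. Then $|\mathbb EU|\le C(1+S)$, and*
$$\Pr(|U|\le R\beta)\ge c\min(1,\beta/S)\qquad\text{for all }\beta\ge1 .$$

**Proof:** A constant neuron gives $L^*\le\mathbb Ed-\mu^2$, whereas $\ell\ge d-2\sigma$. Hence $\mathbb E\sigma(U)\ge\mu^2/4$. Choose $R$ with $\sigma(-R)\le\mu^2/8$. Then $\Pr(U>-R)\ge\mu^2/8$, and by symmetry $\Pr(U<R)\ge\mu^2/8$. Chebyshev's inequality gives the bound on the mean.

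If $\Pr(|U|\le R\beta)<\mu^2/16$, then both tails outside $[-R\beta,R\beta]$ have mass at least $\mu^2/16$. By (L1), the density is then at least $c/S$ throughout this interval. □

Let $m(t)=\min(t,t^2)$. The next lemma is the key to the theorem.

**Lemma 4** *Let $u=b+w\cdot x$, and let $Z$ be log-concave, independent of $(x,d)$, with standard deviation $\theta>0$. Then*

$$\mathbb E\,\ell(u+Z)\ge L^*+\frac{c\,m(\theta)}{1+|w|+\theta}.$$

**Proof:** By (L1), the density of $Z$ is at least $c/\theta$ between its quartiles, which are at least $\theta/2$ apart. Also, $L(u+t)\ge L^*$ for every $t$. After shifting the bias and changing $\theta$ by a constant factor, it therefore suffices to bound

$$\Delta=\frac1{2\theta}\int_{-\theta}^\theta L(u+t)\,dt-L^*$$

from below by $c\,m(\theta)/(1+|w|+\theta)$. Put $\kappa=1/(1+|w|)$.

*Case $\theta\le\theta_0$, where $\theta_0$ is a small constant.* If $L(u)>L^*+\mu^2/2$, then $\Delta\ge\mu^2/4$ because $\ell'$ is bounded. Otherwise Lemma 3 gives $\mathbb E\sigma'(u)^2\ge c\kappa$. Take $g$ from axiom 3 and note that $u+\frac{\theta^2}3g(u)$ is again an excitation. Taylor's formula yields

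$$\begin{aligned}\Delta+L^*&=L(u)+\tfrac{\theta^2}6\mathbb E\ell''(u)+O(\kappa\theta^3),\\ L^*\le L\big(u+\tfrac{\theta^2}3g(u)\big)&=L(u)+\tfrac{\theta^2}3\mathbb E[g(u)\ell'(u)]+O(\kappa\theta^4).\end{aligned}$$

Indeed, the pointwise remainders are at most $C\theta^3e^{-|u|/4}$ and $C\theta^4e^{-|u|/4}$, and (4) applies. Subtracting and using (1), we get $\Delta\ge c\kappa\theta^2-C\kappa\theta^3$. This suffices for small $\theta_0$.

*Case $\theta_0<\theta\le\Theta$, where $\Theta$ is any constant.* Divide $[-\theta,\theta]$ into equal intervals of half-length between $\theta_0/2$ and $\theta_0$. The first case applies to each, so $\Delta\ge c\kappa$.

*Case $\theta>\Theta$.* Here we compare with a neuron of smaller slope. Let $\zeta$ be independent of $(x,d)$, with density $(\theta-|t|)_+/\theta^2$, and put $U=u+\zeta$. Its standard deviation $S$ is comparable to $|w|+\theta$, and $\mathbb E\ell(U)-L^*\le2\Delta$. We may assume $2\Delta\le\mu^2/2$, since otherwise we are done.

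Let $\beta=\delta\theta\ge1$ for a small constant $\delta$, so that $\beta\le S$. Put $v=\sigma(1-\sigma)$ and $q(\xi)=\sigma(\xi)-\sigma(\xi/\beta)$. We have $\ell=(1-2d)\sigma-v+d$, and conditioning on $\zeta$ shows that $\mathbb E\ell(U/\beta)\ge L^*$. Therefore

$$2\Delta\ge\mathbb Ev(U/\beta)-\mathbb Ev(U)+\mathbb E[(1-2d)q(U)].$$

The first term is at least $c\beta/S$ by Lemma 3, and $\mathbb Ev(U)\le C/S$ by (L1).

Since $q$ is odd, its primitive $Q(\xi)=\int_{-\infty}^\xi q$ satisfies $|Q(\xi)|\le C\beta e^{-|\xi|/\beta}$. Integrate by parts in $\zeta$, and let $\zeta'$ be independent and uniform on $[-\theta,\theta]$. The density of $u+\zeta'$ is at most $1/S$, so

$$\big|\mathbb E[(1-2d)q(U)]\big|\le\frac2\theta\,\mathbb E|Q(u+\zeta')|\le\frac{C\beta^2}{\theta S}=\frac{C\delta\beta}S .$$

Thus $2\Delta\ge(c\beta-C\delta\beta-C)/S$. Choosing first $\delta$ small and then $\Theta$ large gives $\Delta\ge c\theta/S$. □

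### 3.3 Most Directions Act as Independent Noise

In this section $x$ is any log-concave vector in $\mathbb R^n$ with $\mathbb Ee^{|z\cdot x|/A}\le A$ for $|z|\le1$. Constants depend on $A$ and on the parameters of each lemma. Tensor norms are Frobenius norms.

**Lemma 5** *Let $\mathbb Eq^2\le A$, $k\ge1$, and $\delta>0$. There is a subspace $Y$ of dimension at most $C$ such that*
$$|\mathrm{Cov}(q,(z\cdot x)^j)|\le\delta\qquad(z\perp Y,\ |z|\le1,\ j\le k).$$
*It is computable in polynomial time from the moments $\mathbb Ex^\alpha$ and $\mathbb Eqx^\alpha$, $|\alpha|\le k$, given within $n^{-C}$.*

**Proof:** Define symmetric Appell tensors $\mathcal A_j(x)$ by the power series

$$\frac{e^{z\cdot x}}{\mathbb Ee^{z\cdot x}}=\sum_j\frac{\langle\mathcal A_j(x),z^{\otimes j}\rangle}{j!},$$

and let $B_j=\mathbb E[q\mathcal A_j(x)]$. Comparing coefficients gives $\mathbb E\mathcal A_j=0$ for $j\ge1$, and

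$$\mathrm{Cov}(q,(z\cdot x)^j)=\sum_{i=1}^j\binom ji\langle B_i,z^{\otimes i}\rangle\,\mathbb E(z\cdot x)^{j-i}. \tag{5}$$

Let $Y$ be any subspace of dimension $s$, and let $M\in Y^{\otimes j}$ be symmetric. The polynomial $\langle M,\mathcal A_j(x)\rangle$ depends only on the projection of $x$ onto $Y$. Its derivative in a direction $e$ is $j\langle M[e],\mathcal A_{j-1}(x)\rangle$, where $M[e]$ denotes contraction in one index. Applying (L3) $j$ times gives $\mathbb E\langle M,\mathcal A_j\rangle^2\le C\log^j(s+1)\|M\|^2$. By the Cauchy–Schwarz inequality,

$$\|B_j|_Y\|^2\le C\log^k(s+1)\qquad(1\le j\le k). \tag{6}$$

The given moments yield symmetric tensors $\tilde B_j$ within any prescribed constant $\gamma\le1$ of $B_j$. These also satisfy (6).

Start with $Y=\mathbb R^n$. While $s=\dim Y$ exceeds a large constant $D$, replace $Y$ by the span $Y'$ of the top $\lceil\sqrt s\rceil$ eigenvectors of the quadratic form $z\mapsto\sum_{j=1}^k\|(\tilde B_j|_Y)[z]\|^2$ on $Y$. By (6), the remaining eigenvalues are at most $C\log^k(s+1)/\sqrt s$. If $z\in Y$, $|z|\le1$, and $z'$ is its projection onto $Y'$, telescoping gives

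$$|\langle\tilde B_j,z^{\otimes j}-z'^{\otimes j}\rangle|\le j\,\|(\tilde B_j|_Y)[z-z']\|\le Cs^{-1/5}.$$

The dimension at least halves in each round, so these errors sum to at most $CD^{-1/5}$. If $z$ is orthogonal to the final subspace, its successive projections end at zero. Hence $|\langle B_j,z^{\otimes j}\rangle|\le CD^{-1/5}+\gamma$, and (5) completes the proof. □

The dimension-free Poincaré bound presented by Bizeul, Klartag, and Lehec (2026) would allow a single round, but it is not needed here.

**Lemma 6** *Let $d\in\{0,1\}$, let $a$ be a real variable with $\mathbb Ee^{|a|/A}\le A$, and let $\delta>0$. Suppose we are given a subspace $V_0$ of dimension at most 3, and the moments of $(d,a,x)$ up to a suitable constant degree, within $n^{-C}$. Then a subspace $V$ of dimension at most $C$ with the following property is computable in polynomial time. Every vector of length at most 1 is an orthogonal sum $v+z$, with $v\in V$ and $z\perp V_0$, such that*

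$$|\mathbb E\Phi(d,a,v\cdot x,z\cdot x)-\mathbb E\Phi(d,a,v\cdot x,Z)|\le\delta \tag{7}$$

*for all 1-Lipschitz $\Phi$ bounded by 1. Here $Z$ has the law of $z\cdot x$ and is independent of $(d,a,x)$.*

**Proof:** There are $k$ and $\gamma>0$, depending only on $A$ and $\delta$, such that (7) follows from

$$\big|\mathrm{Cov}\big(d^{i_1}a^{i_2}(v\cdot x)^{i_3},(z\cdot x)^j\big)\big|\le\gamma\qquad(i_1,i_2,i_3,j\le k). \tag{8}$$

Otherwise, take counterexamples with $k\to\infty$ and $\gamma\to0$. Their laws on $\mathbb R^4$ have uniformly exponential tails, so a subsequence converges weakly and in all moments. The limit has the same moments as the product of its marginals on $\mathbb R^3$ and $\mathbb R$. Laws with exponential tails are determined by their moments, so the limit equals this product. Since the bounded Lipschitz distance metrizes weak convergence, this is a contradiction.

Now construct $V_0\subseteq V_1\subseteq\dots\subseteq V_J=V$. To obtain $V_{i+1}$, adjoin to $V_i$ the subspaces given by Lemma 5 for all monomials $q$ of degree at most $3k$ in $d$, $a$, and orthonormal coordinates of $x$ in $V_i$. Choose the accuracy in Lemma 5 so that (8) holds with $\gamma/2$ for all $v\in V_i$ and $z\perp V_{i+1}$ of length at most 1. For constant $J$, all the dimensions and accuracies are constants.

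Given a vector of length at most 1, let $v_i$ be its projection onto $V_i$. The differences $v_{i+1}-v_i$ are orthogonal, so one of them has length at most $J^{-1/2}$. For this $i$, put $v=v_{i+1}$ and let $z$ be the remainder. Replacing $v_i$ by $v$ changes the covariances in (8) by at most $C_{A,k}J^{-1/2}$. This is below $\gamma/2$ for a large constant $J$. □

### 3.4 Halving the Distance to an Optimum

We return to the setting of Section 3.1. Let $u^*$ have weights $w^*$ and satisfy $L(u^*)\le L^*+\mu^2/2$. From now on, $\kappa=1/(1+|w^*|)$. By Lemma 3 there is a constant $C_0\ge1$ with $2(1+\|u^*\|)\le C_0/\kappa$.

Suppose we know an excitation $u_0$, with weights $w_0$, and a radius $\rho>0$ such that

$$\|u_0-u^*\|\le\rho\le C_0/\kappa. \tag{9}$$

Put

$$r=\max(\rho,1),\qquad a=u_0(x)/r,\qquad N=\mathbb Ee^{-\lambda|a|}.$$

Let $\nu$ be the law of $(x,d)$ reweighted by $e^{-\lambda|a|}/N$. Under $\nu$ the input is still log-concave. We claim that

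$$c\kappa r\le N\le C\kappa r,\qquad\mathbb E_\nu e^{\lambda|a|/2+10\lambda|h|}\le C\quad(\|h\|\le1), \tag{10}$$

$$\mathrm{Var}_\nu(z\cdot x)\ge c|z|^2\quad(z\perp w_0). \tag{11}$$

Since $r+|w_0|\ge\max(1,|w^*|)$, we have $\min(1,r/|w_0|)\le4\kappa r$. So (4) gives $\mathbb Ee^{-\lambda|a|/2+10\lambda|h|}\le C\kappa r$, and (10) reduces to the lower bound on $N$.

Let $h^*=(u^*-u_0)/\rho$. The event $|u^*|\le Rr$ has probability at least $c\kappa r$ by Lemma 3. By (4), the integral of $e^{10\lambda|h^*|}$ over this event is at most $C\kappa r$. Hence $|h^*|\le C$ on at least half of the event, and there $|a|\le R+C$. This proves (10).

For a unit vector $z\perp w_0$, (L2) bounds the $\nu$-density of $z\cdot x$ by $C\min(1,r/|w_0|)/N\le C$. This proves (11).

**Lemma 7** *There is a constant $c_1\in(0,\mu^2/2]$ with the following property. From $T$, $u_0$, and $\rho$ one can compute, in polynomial time, a list of at most $C$ excitations. If $u^*$ is as above, (9) holds,*
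$$L(u^*)\le L^*+c_1\kappa\,m(\rho),\qquad\text{and}\qquad\tau\le\big(\kappa\min(\rho,1)/n\big)^C,$$
*then some member of the list is within $\rho/2$ of $u^*$.*

**Proof:** Estimate the $\nu$-moments of $(d,a,x)$ by sample averages weighted by $e^{-\lambda|a|}$, replacing positive powers of $d$ by $d$. By (3) and (10), the errors are at most $C\tau/\kappa$. Let $V_0$ be spanned by $w_0$ and the sample estimates of $\mathbb E_\nu x$ and $\mathbb E[\ell'(u_0)x]$.

Apply Lemma 6 under $\nu$, with a small constant accuracy to be specified below. The degree of the moments it uses determines $K$. Output the excitations $u_0+\rho\hat h$, where $\hat h$ runs through a $\frac14$-net of the unit ball of affine functions with weights in $V$.

Decomposing the weights of $h^*$ by Lemma 6 gives $h^*=h_1+z\cdot x$, where $h_1$ lies in this ball and $z\perp V_0$. It suffices to prove $|z|\le\frac14$. Suppose that $|z|>\frac14$.

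Let $Z$ be independent of $(x,d)$ and have the $\nu$-law of $z\cdot x$. By (10) and (11), its standard deviation lies between $c$ and $C$. Lemma 4 and (9) give

$$\mathbb E\,\ell(u_0+\rho h_1+\rho Z)\ge L^*+c_2\kappa\,m(\rho), \tag{12}$$

where $c_2$ does not depend on the accuracy in Lemma 6. We show that the left side is close to $L(u^*)$.

Define

$$\Phi(d,a,t)=e^{\lambda|a|}\cdot\begin{cases}\rho^{-2}\big[\ell(a+\rho t)-\ell(a)-\rho t\,\ell'(a)\big],&\rho\le1,\\[2pt] \ell(\rho(a+t))-\ell(a),&\rho>1,\end{cases}$$

and put $t_1=h_1+z\cdot x$ and $t_2=h_1+Z$. Then

$$\begin{aligned}L(u^*)-\mathbb E\ell(u_0+\rho t_2)={}&\frac{Nm(\rho)}r\Big(\mathbb E_\nu\Phi(d,a,t_1)-\mathbb E_\nu\Phi(d,a,t_2)\Big)\\&+\mathbf 1_{\{\rho\le1\}}\,\rho\,z\cdot\Big(\mathbb E[\ell'(u_0)x]-\mathbb E\ell'(u_0)\,\mathbb E_\nu x\Big).\end{aligned} \tag{13}$$

Since $z\perp V_0$, the last term has absolute value at most $C\rho\tau/\kappa$. By the bound on $\tau$, this term is at most $\frac14c_2\kappa m(\rho)$.

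In both cases $|\Phi|\le Ce^{2\lambda|t|}$. For $\rho\le1$, this follows from Taylor's formula and $|\ell''(\xi)|\le Ce^{-\lambda|\xi|}$. For $\rho>1$ it is immediate when $|a|\le|t|$. When $|a|>|t|$, the two arguments of $\ell$ have the same sign and modulus at least $|a|-|t|$, so the two values differ by at most $Ce^{-\lambda(|a|-|t|)}$. By (10), it follows that $\mathbb E_\nu\Phi(d,a,t_i)^2\le C$ for $i=1,2$.

Fix a large constant $M$. If $\rho\le2C_0$, then $\Phi$ is Lipschitz on $|a|,|t|\le2M$, with a constant that depends on $M$ but not on $\rho$. If $\rho>2C_0$, the same holds outside the strip $|a+t|<1/M$, because $\rho e^{-\rho/M}\le M$.

In the latter case both variables $a+t_i$ have $\nu$-density at most $C$. For $i=2$, this follows from (L1) applied to $Z$. For $i=1$, note that $a+t_1=u^*/\rho$ and that (9) forces $|w^*|>1$. Its density is therefore at most $C\kappa\rho/N\le C$.

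Consequently, there is a cutoff $\chi(a,t)\in[0,1]$ such that $\chi\Phi$ is bounded and Lipschitz with a constant $C_M$, while $\chi(a,t_i)\ne1$ has probability at most $C/M$. By the Cauchy–Schwarz inequality, replacing $\Phi$ by $\chi\Phi$ changes each expectation by at most $C/\sqrt M$.

We now apply (7) to $\chi\Phi$ and use $N/r\le C\kappa$. Choosing first $M$ and then the accuracy in Lemma 6, we bound the first term of (13) in absolute value by $\frac14c_2\kappa m(\rho)$. Together with (12), this gives

$$L(u^*)\ge L^*+\tfrac12c_2\kappa\,m(\rho),$$

a contradiction when $c_1<c_2/2$. □

### 3.5 The Average Error

Let $\Lambda\ge2$ be a power of two. Start from the pairs $(u_0,\rho)=(0,1),(0,2),(0,4),\dots,(0,\Lambda)$. Whenever $\rho>1/\Lambda$, apply Lemma 7 and continue from each listed excitation with radius $\rho/2$. The resulting trees have constant branching and depth at most $2\log_2\Lambda$. Hence they contain at most $\Lambda^C$ *candidates*.

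Assume $\tau\le(n\Lambda)^{-C}$. The candidates then have the following property:

> **(S)** If $\|u^*\|\le\Lambda$, $1/\Lambda\le\rho_1\le1/\kappa$, and $L(u^*)\le L^*+c_1\kappa\,m(\rho_1)$, then some candidate is within $\rho_1$ of $u^*$.

Indeed, the least power of two $\rho\ge\max(1,\|u^*\|)$ satisfies (9) with $u_0=0$. Since $m$ is increasing, Lemma 7 applies along one branch for as long as $\rho>\rho_1$.

To prove part (a), take $u$ with $L(u)\le L^*+\frac12c_1\varepsilon^2$. If $|w|$ exceeds a number $s$, replace $u$ by $u'=su/|w|$. As $|\ell(u)-\ell(u')|\le Ce^{-|u'|}$, inequality (4) shows that this costs at most $C/s$. With Lemma 3, we obtain $u^*$ such that

$$L(u^*)\le L^*+c_1\varepsilon^2,\qquad\|u^*\|\le C/\varepsilon^2 .$$

Apply (S) with $\Lambda$ of order $\varepsilon^{-2}$ and $\rho_1=\varepsilon/\kappa$. This is allowed because $\kappa m(\rho_1)\ge\varepsilon^2$. Within distance $\rho_1$ of $u^*$ we have $1+|w|\ge1/(2\kappa)$, so (4) gives $\|\nabla L\|\le C\kappa$ there. Some candidate therefore has $L\le L^*+C\varepsilon$.

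The algorithm returns the candidate with the smallest training error. Its average error is within $C(\varepsilon+\tau)$ of the infimum. The assumption $p\ge(n/\varepsilon)^C$ gives the required bound on $\tau$, and rescaling $\varepsilon$ proves (a).

### 3.6 The Global Minimum

Let $F=E_T/p$, and let $u^*$ be a global minimizer with $\|u^*\|\le W$. Then $\nabla F(u^*)=0$, $L(u^*)\le L^*+C\tau$, and $\kappa\ge1/(2W)$. We first show that $F$ is strongly convex at $u^*$ in all but a constant number of directions.

Take $g$ from axiom 3 for $U=u^*$. The sample average of $g(u^*)\ell'(u^*)$ is a directional derivative of $F$, so it vanishes. By (3), its expectation is $O(\tau)$. Hence (1) and Lemma 3 give $\mathbb E\ell''(u^*)\ge c\kappa$.

Form $\nu$ with $u_0=u^*$ and $\rho=1$. The variable $q=\ell''(u^*)e^{\lambda|u^*|}$ is bounded, and $\mathbb E_\nu q\ge c$ by (10). Apply Lemma 5 to $q$ under $\nu$, with $k=2$ and a small constant $\delta$. For unit vectors $z$ orthogonal to $Y$ and $w^*$, inequality (11) gives

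$$\mathbb E[\ell''(u^*)(z\cdot x)^2]\ge N\big(\mathbb E_\nu q\cdot\mathbb E_\nu(z\cdot x)^2-\delta\big)\ge c\kappa .$$

By (3), the Hessians of $F$ and $L$ differ by at most $C\tau$ in operator norm. Hence there are a constant $D$ and a number $\alpha=c/W$ such that $\nabla^2F(u^*)$ has at most $D$ eigenvalues below $2\alpha$.

By (L1) and a union bound, $1+|x_k|\le B:=Cn\log p$ for all $k$, except with probability $\frac12p^{-1/5}$. By axiom 2, $F$ is holomorphic within distance $1/(2B)$ of the real points. There its derivatives of order $j=0,\dots,3$ have operator norm at most $CB^j$. With sufficiently small constants, put

$$r_1=c\alpha/B^3,\qquad r_2=c\alpha r_1/B^2 .$$

Apply (S) with $\rho_1=r_2/2$ and $\Lambda$ of order $1/r_2$. All the requirements on $\tau$ hold for $p\ge(nW)^C$. We obtain a candidate $u_0$ within $r_2/2$ of $u^*$, and $\nabla^2F(u_0)$ has at most $D$ eigenvalues below $\alpha$.

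Write $u=u_0+y+z$, where $y$ lies in the span of the corresponding eigenvectors and $z$ in its orthogonal complement. Let $H\succeq\alpha I$ be the restriction of $\nabla^2F(u_0)$ to the complement. For complex $|y|\le r_2$ and $|z|\le r_1$, consider

$$\Psi_y(z)=z-H^{-1}\nabla_zF(u_0+y+z).$$

Its derivative in $z$ has norm at most $CB^3r_1/\alpha\le\frac12$. Since $\nabla F(u^*)=0$, we also have $|\Psi_y(0)|\le CB^2r_2/\alpha\le r_1/2$. Thus $\Psi_y$ is a contraction of the ball $|z|\le r_1$. If $u^*=u_0+y^*+z^*$, then $z^*$ is the fixed point of $\Psi_{y^*}$.

For an integer $J$, let

$$G(y)=F\big(u_0+y+\Psi_y^{\,J}(0)\big).$$

This function is holomorphic and bounded by $C$ on $|y|\le r_2$, and $G(y^*)\le F(u^*)+C2^{-J}$. For real $y$, it is the average error of an explicitly computable neuron.

By Cauchy's estimates, the Taylor polynomial of $G$ of degree $J$ is within $C2^{-J}$ of $G$ on $|y|\le r_2/2$. It has at most $(J+1)^D$ coefficients, which are obtained by performing the $J$ iterations on truncated power series.

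The solvability of a fixed number of polynomial inequalities in a fixed number of real variables is decidable in a number of operations polynomial in their degree (Renegar, 1992). We bisect first on the value of the Taylor polynomial over the real ball $|y|\le r_2/2$, and then on the coordinates of $y$. Since $G$ is $C/r_2$-Lipschitz near this ball, $O(J)$ steps yield a real $y$ with $G(y)\le F(u^*)+C2^{-J}$.

The algorithm does this at every candidate whose Hessian has at most $D$ eigenvalues below $\alpha$, and returns the best result. Taking $J=O(\log(p/\varepsilon))$ proves (b) and completes the proof of Theorem 1. □

### 3.7 Learning and Unbalanced Outputs

**Corollary 2** *Fix $\mu$ and $\sigma$ as in Theorem 1. Let the patterns be drawn independently from any distribution on $\mathbb R^n\times[0,1]$ with a log-concave input density. Using polynomially many patterns and operations in $n/\varepsilon$, one can find, with probability at least $0.99$, a neuron whose expected quadratic error is at most $\varepsilon$ above*

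1. *the infimum over all neurons, if $\mathbb Ed\in[\mu,1-\mu]$;*
2. *the infimum over all neurons with mean output in $[\mu,1-\mu]$, with no assumption on $\mathbb Ed$.*

*For centered inputs and $\mu=1/6$, the second class contains every neuron with zero bias. The returned neuron may have nonzero bias.*

**Proof:** Neurons are mixtures of indicators of halfspaces. The Rademacher estimate of Lemma 2 and contraction show that, for polynomial $p$, average and expected errors agree within $\varepsilon/4$ uniformly over all neurons. The sample mean of the outputs also concentrates. Thus Theorem 1(a) gives the first claim.

For the second, run this algorithm with $\mu^2/4$ in place of $\mu$. Return its result or a nearly best constant neuron, whichever has the smaller training error. If $\mathbb Ed<\mu^2/4$, a constant has error below $\mu^2/4$, whereas a neuron with mean output at least $\mu$ has error at least $(3\mu/4)^2$. The case $\mathbb Ed>1-\mu^2/4$ is symmetric.

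Finally, by (L1), a zero-bias neuron on centered inputs has mean output in $[\frac1{2e},1-\frac1{2e}]$. □

The algorithm of Theorem 1(a) uses its data only through averages. For methods of this kind, the exponent must depend on $\mu$. A *statistical query* returns the expectation of a chosen function $Q(x,d)\in[0,1]$ within a given tolerance. The following proof uses the moment-matching method of Diakonikolas, Kane, and Stewart (2017).

**Proposition 3** *For every $k\ge1$ there are $\mu,\varepsilon>0$ such that, for large $n$, no algorithm making $n^k$ statistical queries of tolerance $n^{-k}$ comes within $\varepsilon$ of the best neuron, with probability $2/3$, on all distributions with standard Gaussian inputs and binary outputs of mean $\mu$.*

**Proof:** Put $J=6k+2$. Let $\eta$ be the Gaussian measure of $(t,\infty)$, and let $\mu=\eta^{2/3}$. Choose a polynomial $P$ of degree less than $J$ so that

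$$f(\xi)=(1-\mu)\mathbf 1_{\{\xi>t\}}+P(\xi)\mathbf 1_{\{|\xi|\le1\}}$$

is orthogonal, under the Gaussian measure, to all polynomials of degree less than $J$. This is a linear system with a fixed positive definite matrix, so $|P|\le C_Jt^J\eta$ on $[-1,1]$. Fix $t$ so large that $0\le\mu+f\le1$ and $\mu^2\le\eta/4$.

For a uniformly random unit vector $v$, put $f_v(x)=f(v\cdot x)$ and $\Pr(d=1\mid x)=\mu+f_v(x)$. Steep neurons approach error $\mu-\eta$. Any hypothesis $y(x)\in[0,1]$ has error at least $\mu-\mu^2-2\mathbb E[yf_v]$. Success with $\varepsilon=\eta/4$ therefore requires $\mathbb E[yf_v]\ge\eta/4$.

Hermite expansion gives $|\mathbb E[f_vf_{v'}]|\le|v\cdot v'|^J$. Hence, for any fixed function $q$ with $|q|\le1$,

$$\mathbb E_v(\mathbb E[qf_v])^2\le\big(\mathbb E_{v,v'}(\mathbb E[f_vf_{v'}])^2\big)^{1/2}\le C_Jn^{-J/2}.$$

Answer each query as if $d$ were independent of $x$ with mean $\mu$. The error of this answer is $\mathbb E[qf_v]$, where $q=Q(\cdot,1)-Q(\cdot,0)$. By Markov's inequality and a union bound, with probability $1-O(n^{3k-J/2})=1-o(1)$ all the answers are valid and the resulting hypothesis fails. □

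## 4 Conclusions

For balanced outputs, the hardness of approximately training one logistic neuron depends on the inputs being specially arranged. On a sufficiently large polynomial sample from any log-concave density, no balanced choice of outputs in $[0,1]$ prevents efficient minimization of the average error. When a minimizer of polynomial size exists, the same holds to exponential precision. This separates the sigmoid from the threshold unit, for which superpolynomial statistical query bounds hold even on Gaussian inputs.

The exponents obtained here are not estimated, since one of them comes from a compactness argument, and the algorithms are not intended for practical use. We make no claim about back-propagation itself. The saturated-linear function is not covered, and neither is a unit with a free output weight, as used in constructive learning.
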